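\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Capacity of the Two-Hop Half-Duplex Relay Channel With Arbitrarily Varying Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of the two-hop half-duplex (HD) relay channel is known when both links are discrete memoryless channels (DMCs). We extend this result to finite arbitrarily varying links, under deterministic coding and maximal error probability. This model contains both the DMC problem and the zero-error problem. For all such links, we give bounds in terms of point-to-point link quantities which differ by at most one bit. The bounds coincide if the source-relay link is a DMC or is symmetric, and more generally if one input distribution maximizes both its unique-decoding rate and its list-decoding rate. The capacity can be almost twice the value obtained by inserting the link capacities into the known expression. The reason is that a relay which chooses a vanishing fraction of its listening times according to the noise obtains the benefit of feedback without a feedback link. As examples, we evaluate zero-error capacities for pentagon and heptagon links followed by noiseless links. We also show that, for two binary symmetric links with the same crossover probability $p\le 0.04$, the capacity is unchanged if the first link is replaced by an adversary who flips a fraction $p$ of every sufficiently long run of symbols heard by the relay.
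\end{abstract}

\section{Introduction}

A half-duplex (HD) relay which connects a source to a destination has to divide its time between listening and transmitting. Kramer \cite{kramer} observed that the listen/transmit pattern can itself carry information, and that the results of \cite{cover} apply to such relays. Building on this, Zlatanov, Jamali, Ng, and Schober \cite[Theorem~1]{zlatanov} showed that, if both links are discrete memoryless channels (DMCs), the capacity is
\begin{equation}\label{eq_old}
\max_{P_U}\min\Big\{(1-P_U)\max_{p(x_1|x_2=0)}I(X_1;Y_1|X_2=0),\ \max_{p_V(x_2)}I(X_2;Y_2)\big|_{P_U}\Big\}.
\end{equation}
Here, $X_1$ and $X_2$ are the inputs of source and relay, $Y_1$ and $Y_2$ are the outputs at relay and destination, $P_U=\Pr\{X_2\ne0\}$, and $p_V$ is the distribution of $X_2$ given $X_2\neq0$. In the scheme of \cite{zlatanov}, the relay listens exactly at the zeros of its own codeword. Its schedule is therefore determined by the message.

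A strong converse for (\ref{eq_old}) follows from the work of Fong and Tan \cite{fong}. Noise-free HD cascades were solved in \cite{lutz}. Pereg and Steinberg \cite{pereg} studied relay channels with arbitrarily varying states which are chosen without knowledge of the message. These results do not cover noise which is chosen with knowledge of the transmitted word, nor zero-error communication over noisy links. Both situations are described by arbitrarily varying links under the maximal error probability \cite{ahlswede70}.

For such links, it is natural to replace the two mutual informations in (\ref{eq_old}) by the capacity $K_1^*$ of the first link and the capacity $K_2(X_2)$ of the second link at a given input distribution. This gives
\begin{equation}\label{eq_CD}
C_{\rm D}=\max_{P_U}\min\Big\{(1-P_U)K_1^*,\ \max_{p_V(x_2)}K_2(X_2)\big|_{P_U}\Big\}.
\end{equation}
We show that $C_{\rm D}$ is the best rate of message-determined schedules, but that it is not the capacity in general. If the first link is \emph{aligned}, a condition which holds for every DMC and every symmetric link, then for every second link the capacity is
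\begin{equation}\label{eq_new}
C=\min\{K_1^*,\,C_{\rm F}\},\qquad
C_{\rm F}=\max_{P_U}\min\Big\{(1-P_U)F_1^*,\ \max_{p_V(x_2)}K_2(X_2)\big|_{P_U}\Big\}.
\end{equation}
Here, $F_1^*\ge K_1^*$ is a single-letter max-min mutual information. It is the capacity of the first link under list decoding \cite{elias,ahlswede93} and, if $K_1^*>0$, its capacity with noiseless feedback \cite{shannon,ahlswede73}. For DMC links, (\ref{eq_new}) reduces to (\ref{eq_old}). For other links, $C/C_{\rm D}$ can be arbitrarily close to two. For first links which are not aligned, we determine $C$ to within one bit, and exactly under an additional condition.

The quantities $K_1^*$ and $K_2$ include the Shannon capacity of a graph as a special case, and no computable expression is known for them in general. However, $K_1^*$ enters (\ref{eq_new}) only as a ceiling. Hence, $C$ can often be evaluated even when $K_1^*$ cannot.

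In our coding scheme, the source keeps transmitting while the relay transmits. The relay first narrows the message down to a short list. It then interrupts its own codeword in a few channel uses, in order to hear precisely those source symbols which separate the candidates. The destination corrects the interruptions as errors.

Forming a list and then resolving it is a known technique when the receiver can talk back to the sender, see \cite{ahlswede73,elias,gupta,ruzomberka}. The closest antecedent is Orlitsky's two-message protocol \cite{orlitsky}, in which the receiver selects a function that separates its candidates. Listening times which depend on the channel also appear in dynamic decode-and-forward relaying \cite{azarian}. The point here is that nothing has to be sent back, since the answers to all questions that the relay may ask are placed in the channel uses which it normally misses.

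We proceed as follows. Section~\ref{sec_model} defines the model. Section~\ref{sec_cap} contains the capacity theorem and the coding scheme. Section~\ref{sec_ex} treats worst-case bit flips and zero-error communication, and Section~\ref{sec_num} gives numerical values. Section~\ref{sec_con} concludes.

\section{System Model}\label{sec_model}

The network consists of a source, an HD relay, and a destination, without a direct link. Logarithms are to base two, $H(p)$ is the binary entropy function, and distances between probability mass functions (PMFs) are $\ell_1$ distances. We use the standard estimates for types \cite[Ch.~2]{ck}.

\subsection{Channel Model}

Link 1 leads from the source to the relay and link 2 from the relay to the destination. Link $j$ has finite input, output, and state alphabets $\mathcal X_j$, $\mathcal Y_j$, and $\mathcal S_j$, and a law $p_j(y|x,s)$. In channel use $i$, the links produce $Y_{1i}'\sim p_1(\cdot|X_{1i},s_{1i})$ and $Y_{2i}\sim p_2(\cdot|X_{2i},s_{2i})$. Given the current inputs and states, these outputs are independent of each other and of the past.

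\subsection{The HD Constraint and the Error Criterion}

The alphabet $\mathcal X_2$ contains the silence symbol $0$. As in \cite{zlatanov}, the relay observes
\begin{equation}
Y_{1i}=\begin{cases}Y_{1i}'&\text{if }X_{2i}=0,\\ 0&\text{if }X_{2i}\ne0.\end{cases}
\end{equation}
We set $U_i=r$ in the first case and $U_i=t$ in the second. For a generic pair $(X_1,X_2)$, we define $U$ in the same way and write $q=1-P_U=\Pr\{X_2=0\}$.

A code of length $n$ with $M$ messages consists of source codewords $x_1^n(w)$, relay functions $X_{2i}=f_i(Y_1^{i-1})$, and a decoder $\hat W(Y_2^n)$, all deterministic. Its error probability is
\begin{equation}\label{eq_Pe}
P_e=\max_{w,\,s_1^n}E\big[e(w,X_2^n)\,\big|\,w,s_1^n\big],\qquad
e(w,x_2^n)=\max_{s_2^n}\Pr\{\hat W\ne w\,|\,x_2^n,s_2^n\}.
\end{equation}
Thus, the states of each link may depend on the message and on the whole input sequence of that link. The capacity $C$ is the supremum of all $R$ for which there are codes with $\liminf_n\frac1n\log M\ge R$ and $P_e\to0$.

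Two special cases are of interest.
\begin{itemize}
\item If each link has one state, we obtain the channel of \cite{zlatanov}. Average and maximal error then give the same capacity, by expurgation.
\item Given a DMC $p(y|x)$, let the states be the maps $s$ with $p(s(x)|x)>0$ for all $x$, and let the output be $s(x)$, cf.\ \cite{ahlswede70}. If both links are of this form, then $P_e\in\{0,1\}$, and $C$ is the zero-error capacity of the channel of \cite{zlatanov}.
\end{itemize}

\subsection{Link Rates}

Consider one link and drop its index. Let $\mathcal Q$ be the compact convex set of DMCs of the form $Q(y|x)=\sum_s\nu(s|x)p(y|x,s)$, where $\nu$ is a conditional PMF. For $X$ with PMF $P$, let $I(P,Q)$ be the mutual information across $Q$, and define
\begin{equation}
F(X)=\min_{Q\in\mathcal Q}I(P,Q),\qquad F^*=\max_PF(X).
\end{equation}
The function $F$ is concave and continuous in $P$. We write $F_1(X_1|X_2=0)$ for its value at the PMF $p(x_1|x_2=0)$, and set $qF_1(X_1|X_2=0)=0$ if $q=0$.

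A point-to-point code of length $\ell$ has \emph{error} $\epsilon$ if its deterministic decoder errs with probability at most $\epsilon$ for every codeword and every state sequence. The code has \emph{type} $\pi'$ if there is one sequence $u^\ell\in\{r,t\}^\ell$ with which all codewords have joint type $\pi'$.

Let $(U,X)$ have PMF $\pi$. We define $K(X|U)$ as the supremum of all $R$ for which there is a sequence of codes whose lengths tend to infinity, whose errors tend to zero, whose types tend to $\pi$, and whose rates have limit inferior at least $R$. We define $K(X)$ in the same way without $u^\ell$, and set $K^*=\max_PK(X)$. Since the number of types is polynomial, $K^*$ is the ordinary maximal-error capacity of the link. In the zero-error case, $K(X)$ is the capacity of a graph within a type, introduced in \cite{ck81}.

\begin{lemma}\label{lem_K}
Every link has the following properties.
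\begin{itemize}
\item[(a)] Let $0\le R<K(X|U)$ and $\delta>0$. There are $\gamma>0$ and $\ell_0$ such that, for all large $\ell$, there is a code of length $\ell$ with at least $2^{\ell R}$ codewords and with type within $\delta$ of $\pi$. Its error is at most $e^{-\gamma\ell}$, even if up to $\gamma\ell$ symbols of the codeword are changed before transmission. Each codeword consists of subwords of length $\ell_0$, whose types are within $\delta$ of the PMF of $X$, and fewer than $\ell_0$ padding symbols. The same holds for $K(X)$.
\item[(b)] $K(X|U)$ and $K(X)$ are concave and upper semicontinuous in the respective PMFs.
\item[(c)] $K(X)-I(X;U)\le K(X|U)\le K(X)\le F(X)$. For a DMC, $K(X)=F(X)=I(X;Y)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app_K}.
\end{IEEEproof}

We call a link \emph{aligned} if one PMF maximizes both $K(X)$ and $F(X)$. By Lemma~\ref{lem_K}(c), every link with $K^*=F^*$ is aligned, and in particular every DMC.

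We call a link \emph{symmetric} if a finite group acts on its three alphabets, transitively on the inputs, such that $p(gy|gx,gs)=p(y|x,s)$ for all group elements $g$. Then $K(X)$ and $F(X)$ are concave and invariant under the group, so the uniform PMF maximizes both. Hence, symmetric links are aligned. They include all links with modulo-additive noise whose law is selected by the state.

\section{New Capacity Expression and Coding Scheme}\label{sec_cap}

\subsection{New Capacity Expression}

\begin{theorem}\label{thm_main}
For any two finite arbitrarily varying links, define
\begin{align}
C_{\rm Low}&=\max_{p(x_1,x_2)}\min\big\{qF_1(X_1|X_2=0),\ K_1(X_1|U),\ K_2(X_2)\big\},\label{eq_low}\\
C_{\rm Up}&=\max_{p(x_1,x_2)}\min\big\{qF_1(X_1|X_2=0),\ K_1(X_1),\ K_2(X_2)\big\}.\label{eq_up}
\end{align}
The capacity of the two-hop HD relay channel satisfies
\begin{equation}\label{eq_bounds}
C_{\rm Low}\le C\le C_{\rm Up}\le C_{\rm Low}+1 .
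\end{equation}
If link 1 is aligned, then $C_{\rm Low}=C_{\rm Up}$ and
\begin{equation}\label{eq_exact}
C=\min\Big\{K_1^*,\ \max_{P_U}\min\Big\{(1-P_U)F_1^*,\ \max_{p_V(x_2)}K_2(X_2)\big|_{P_U}\Big\}\Big\}.
\end{equation}
Equality (\ref{eq_exact}) also holds for an arbitrary link 1 if $C_{\rm F}\le P_U^*K_1^*$, where $P_U^*$ is a maximizer in (\ref{eq_new}).
\end{theorem}

For DMC links, Lemma~\ref{lem_K}(c) gives $K_1^*=F_1^*$ and $K_2(X_2)=I(X_2;Y_2)$. The first term in (\ref{eq_exact}) is then redundant, and we recover (\ref{eq_old}).

\begin{IEEEproof}
The inequality $C\ge C_{\rm Low}$ is proved in Section~\ref{sec_ach}. To prove $C\le C_{\rm Up}$, consider codes which achieve a rate $R>0$, with $P_e\le\epsilon_n^2$, where $0<\epsilon_n<1/2$ and $\epsilon_n\to0$.

\emph{Codes for the two links:} Let $\mathcal G_w=\{x_2^n:e(w,x_2^n)\le\epsilon_n\}$. These sets are disjoint since $\epsilon_n<1/2$. By Markov's inequality,
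\begin{equation}\label{eq_G}
\Pr\{X_2^n\notin\mathcal G_w\,|\,w,s_1^n\}\le\epsilon_n\quad\text{for all }w,\ s_1^n .
\end{equation}
A receiver which sees the whole output of link 1 can compute $X_2^n$ and find the set $\mathcal G_w$ containing it. Hence, the words $x_1^n(w)$ form a code for link 1 with error $\epsilon_n$. Moreover, any choice of one word from each $\mathcal G_w$ is a code for link 2 with error $\epsilon_n$.

\emph{Their types:} Let $\mathcal T$ be the set of PMFs $p(x_1,x_2)$ with $K_1(X_1)\ge R$ and $K_2(X_2)\ge R$. It is compact and convex by Lemma~\ref{lem_K}(b).

Fix $Q\in\mathcal Q_1$, generated by $\nu$. Let the message $W$ be uniform and draw the states $s_{1i}$ independently from $\nu(\cdot|x_{1i}(W))$. Then link 1 acts as the DMC $Q$, and (\ref{eq_G}) still holds after averaging over the states. Let $T_n$ be the joint type of $(X_1^n,X_2^n)$. We call a type $\tau$ \emph{likely} if
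\begin{equation}
\Pr\{T_n=\tau,\ X_2^n\in\mathcal G_W\}\ge\alpha_n:=(n+1)^{-|\mathcal X_1||\mathcal X_2|-1}.
\end{equation}
The type $T_n$ is likely with probability at least $1-\epsilon_n-1/(n+1)$.

If $\tau$ is likely, then for at least $\alpha_nM$ messages $w$, some word in $\mathcal G_w$ has joint type $\tau$ with $x_1^n(w)$. These messages give a code for each link with error $\epsilon_n$ and rate at least $R-o(1)$. The types of the two codes are the marginals of $\tau$. Therefore, every limit point of likely types, as $n\to\infty$, lies in $\mathcal T$. In particular, $\mathcal T$ is nonempty, and the distance of $T_n$ from $\mathcal T$ tends to zero in probability. Since $\mathcal T$ is convex, the distance of $E[T_n]$ from $\mathcal T$ also tends to zero.

\emph{Information received by the relay:} For a PMF $p=p(x_1,x_2)$, let $\phi(p,Q)=q\,I(p(\cdot|x_2=0),Q)$. This function is continuous and convex in $Q$. It is concave in $p$, being the perspective of a concave function. Let $p_i$ be the PMF of $(X_{1i},X_{2i})$. By (\ref{eq_G}), the relay can decode $W$. Since $U_i$ is a function of $Y_1^{i-1}$, Fano's inequality gives
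\begin{align}
(1-\epsilon_n)\log M-1\le I(W;Y_1^n)
&\le\sum_{i=1}^n\big[H(Y_{1i}|U_i)-H(Y_{1i}|X_{1i},U_i)\big]\nonumber\\
&=\sum_{i=1}^n\phi(p_i,Q)\le n\,\phi(E[T_n],Q).
\end{align}
Hence, $\max_{p\in\mathcal T}\phi(p,Q)\ge R$ for every $Q\in\mathcal Q_1$. By the minimax theorem for continuous concave-convex functions on compact convex sets \cite{sion}, some $p\in\mathcal T$ satisfies $\min_Q\phi(p,Q)\ge R$. For this $p$, all three terms in (\ref{eq_up}) are at least $R$. Thus, $C\le C_{\rm Up}$.

\emph{Comparison of the bounds:} The last inequality in (\ref{eq_bounds}) follows from Lemma~\ref{lem_K}(c) and $I(X_1;U)\le1$. Furthermore, $C_{\rm Up}\le\min\{K_1^*,C_{\rm F}\}$ by definition. Let the PMF of $X_2$ attain $C_{\rm F}$.

If link 1 is aligned, choose $X_1$ independent of $X_2$ and with the common maximizing PMF. Then $F_1(X_1|X_2=0)=F_1^*$ and, by Lemma~\ref{lem_K}(c), $K_1(X_1|U)=K_1^*$. Hence, $C_{\rm Low}\ge\min\{K_1^*,C_{\rm F}\}$.

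If instead $C_{\rm F}\le P_U^*K_1^*$, let the PMF of $X_1$ maximize $F_1$ given $U=r$ and maximize $K_1$ given $U=t$. Concavity gives $K_1(X_1|U)\ge P_U^*K_1^*\ge C_{\rm F}$, and so $C_{\rm Low}\ge C_{\rm F}$.
\end{IEEEproof}

We say that a sequence of codes has \emph{message-determined schedules} if there are patterns $u^n(w)$ with $\max_{w,s_1^n}\Pr\{U^n\ne u^n(w)\,|\,w,s_1^n\}\to0$. This class contains fixed schedules and schemes of the form proposed in \cite{zlatanov}.

\begin{theorem}\label{thm_D}
For any two finite arbitrarily varying links, the supremum of the rates achievable with message-determined schedules is $C_{\rm D}$ in (\ref{eq_CD}).
\end{theorem}
\begin{IEEEproof}
Achievability is noted at the end of Section~\ref{sec_ach}. For the converse, let $R>0$ be achievable, and delete from $\mathcal G_w$ all words whose pattern is not $u^n(w)$. The probability in (\ref{eq_G}) still tends to zero uniformly. Choose one word from each $\mathcal G_w$ and keep the messages whose word has the most frequent type. Along a subsequence, this type converges to a PMF $p(x_2)$, and $R\le K_2(X_2)$.

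The patterns of the remaining messages all have the same number $qn+o(n)$ of listening positions. Restrict each $x_1^n(w)$ to these positions. The restricted words form a code for link 1 with vanishing error. Indeed, a decoder can simulate the relay by handing it the next received symbol whenever it listens. On the event $X_2^n\in\mathcal G_w$, this reproduces the true run and reveals $w$. Hence, $R\le qK_1^*$.
\end{IEEEproof}

\subsection{Coding Scheme}\label{sec_ach}

The scheme is based on a point-to-point code whose codewords have two parts, a \emph{head} and a \emph{tail}. The decoder needs all of the head but almost none of the tail.

\begin{lemma}\label{lem_split}
Let $0<R<\min\{qF_1(X_1|X_2=0),K_1(X_1|U)\}$ and $0<\eta<1$. There is a constant $L$ such that, for all large $\ell$ and $k=\ell^2$, there is a code for link 1 with at least $2^{kR}$ messages and the following properties.
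\begin{itemize}
\item[(i)] The heads have a common length of at most $(q+\eta)k$, and the tails have a common length of at most $(1-q+\eta)k$.
\item[(ii)] The decoder observes the output of the head, selects at most $L^2\ell$ tail positions, observes the outputs at these positions, and decides.
\item[(iii)] The error probability tends to zero as $\ell\to\infty$, uniformly over messages and state sequences.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app_split}.
\end{IEEEproof}

\textit{Rates:} Let $0<R<C_{\rm Low}$ and let $p(x_1,x_2)$ attain (\ref{eq_low}). Then $0<q<1$, because the first and third terms in (\ref{eq_low}) are positive. Fix an integer $N$ and $\kappa\in(0,1)$, and set
\begin{equation}
\eta=\tfrac12\kappa\min\{q,1-q\},\qquad k=\ell^2,\qquad k'=\lceil(1+\kappa)k\rceil .
\end{equation}
We send $N$ messages $w(1),\dots,w(N)$, each with $\lceil2^{kR}\rceil$ values, in $N+2$ blocks of $k'$ channel uses. For $b\notin\{1,\dots,N\}$, all nodes use $w(b)=1$. For a given $n$, we take the largest $\ell$ with $(N+2)k'\le n$. The rate then tends to $NR/((N+2)(1+\kappa))$, which can be made arbitrarily close to $C_{\rm Low}$.

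\textit{Codebooks:} The source uses the code of Lemma~\ref{lem_split}. The relay uses a code $\{\mathbf x_2(w)\}$ of length $k'$ for link 2, taken from Lemma~\ref{lem_K}(a) with $\delta=\eta/2$. Each relay codeword has at least $(q-\eta/2)(1+\kappa)k\ge(q+\eta)k$ zeros. Likewise, it has at least $(1-q+\eta)k$ non-zero symbols. Hence, a head fits into its zero positions and a tail fits into its non-zero positions.

\textit{Encoding, Transmission, and Decoding:} In block $b$, the source computes $\mathbf x_2(w(b-2))$. It sends the head of $w(b)$ in the first zero positions of this word, and the tail of $w(b-1)$ in the first non-zero positions. Elsewhere, it sends a fixed symbol.

At the start of block $b$, the relay has an estimate $\hat w(b-2)$ and the output of the head of $w(b-1)$. From the latter, it selects tail positions as in Lemma~\ref{lem_split}(ii). It transmits $\mathbf x_2(\hat w(b-2))$, except that it replaces the non-zero symbols at the selected tail positions by zeros. Thereby, it hears the head of $w(b)$ and the selected part of the tail of $w(b-1)$. At the end of the block, it forms $\hat w(b-1)$.

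The destination decodes $w(b-2)$ from its outputs in block $b$.

\textit{Probability of Error:} Fix the messages and $s_1^n$. The source's input and the positions of all heads and tails are then fixed. Let $E_b$ be the event that the decoder of Lemma~\ref{lem_split} fails when it is applied to the symbols $Y_{1i}'$ at the head and tail positions of $w(b)$. This event does not depend on the relay's actions, and $\Pr\{E_b\}\to0$ uniformly.

Suppose that none of $E_1,\dots,E_N$ occurs. By induction over $b$, the relay then uses the same positions as the source and all of its estimates are correct. In each block, its input therefore differs from the correct codeword in at most $L^2\ell$ positions, which is at most $\gamma k'$ for large $\ell$. By Lemma~\ref{lem_K}(a), the destination errs with probability at most $Ne^{-\gamma k'}$ for every $s_2^n$. Thus $P_e\to0$, which proves $C\ge C_{\rm Low}$.

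Now let $0<R<C_{\rm D}$ and let $p(x_2)$ attain (\ref{eq_CD}). We use empty tails, and as heads a code of length $\lfloor qk\rfloor$ from Lemma~\ref{lem_K}(a). This is the scheme of \cite{zlatanov} with different link codes. The same analysis proves the achievability part of Theorem~\ref{thm_D}.

\subsubsection{Coding Example}
Let $\mathbf x_2(w(b-2))=(0,1,1,0,1,0,0,1)$. The source sends $(h_1,t_1,t_2,h_2,t_3,h_3,h_4,t_4)$, where the $h_i$ form the head of $w(b)$ and the $t_i$ form the tail of $w(b-1)$. If the relay needs $t_3$, it sends $(0,1,1,0,0,0,0,1)$ and hears $h_1,h_2,t_3,h_3,h_4$. In the actual scheme, at a fixed rate, there are only $O(\sqrt n)$ such interruptions in $n$ channel uses.

\section{Capacity Examples}\label{sec_ex}

\subsection{Binary Channels With Worst-Case Bit Flips}

Let link 2 be any finite arbitrarily varying link. If link 1 is a binary symmetric channel (BSC) with crossover probability $p$, Theorem~\ref{thm_main} gives the capacity
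\begin{equation}
C_{\rm BSC}(p)=\max_{p(x_2)}\min\{q(1-H(p)),\,K_2(X_2)\}.
\end{equation}
We now drop the assumption that the flips are random. Let $\Delta_n$ satisfy $\Delta_n/\log n\to\infty$ and $\Delta_n/n\to0$. The $i$-th symbol \emph{heard by the relay} is flipped if and only if $z_i=1$. We call $z^n\in\{0,1\}^n$ \emph{admissible} if, for every $h$, any $h$ consecutive terms contain at most $ph+\Delta_n$ ones. Similar local constraints are studied in \cite{dey} for a point-to-point link and an adversary who does not know the codeword.

Let $C_{\rm WC}(p)$ be the capacity when the maximum over $s_1^n$ in (\ref{eq_Pe}) is replaced by a maximum over admissible $z^n$. This link is not of the form defined in Section~\ref{sec_model}, but our scheme can be adapted to it.

\begin{theorem}\label{thm_flip}
For $0<p<1/4$ and $\Delta_n$ as above,
\begin{equation}
\min\{C_{\rm BSC}(p),\,1-H(2p)\}\le C_{\rm WC}(p)\le C_{\rm BSC}(p).
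\end{equation}
In particular, worst-case flips cause no loss if $C_{\rm BSC}(p)\le1-H(2p)$.
\end{theorem}
\begin{IEEEproof}
For the upper bound, let the $z_i$ be independent with mean $p''<p$. By Hoeffding's inequality, a given interval of length $h$ violates the constraint with probability at most
\[
\exp\big(-2((p-p'')h+\Delta_n)^2/h\big)\le\exp\big(-8(p-p'')\Delta_n\big).
\]
There are at most $n^2$ intervals, so $z^n$ is admissible with probability tending to one. Hence, $C_{\rm WC}(p)\le C_{\rm BSC}(p'')$, and we let $p''\to p$.

For the lower bound, let $R$ be positive and smaller than the stated minimum. Choose $p(x_2)$ and $p'\in(p,1/4)$ such that
\[
R<K_2(X_2),\qquad R<1-H(2p'),\qquad c:=q(1-H(p'))-R>0 .
\]
We keep the blocks and the relay's codebook from Section~\ref{sec_ach}, and change the heads and tails.

A message is now a pair $(a,\sigma)$. The part $a$ has $\lfloor qkR\rfloor$ bits. The part $\sigma$ consists of $J$ pieces of $\lfloor(1-q)kR/J\rfloor$ bits each, where $J$ is a constant chosen below. By the Gilbert--Varshamov bound, for every length $h$ there are at least $2^{h(1-H(2p'))}$ binary words at pairwise distance greater than $2p'h$. With such codes, we map $a$ to a word $\mathbf c(a)$ of length $m=\lceil qk\rceil$, and each piece to a word of length $m_t=\lceil(1-q)k/J\rceil$. The tail consists of the $J$ encoded pieces. The head is $\mathbf c(a)\oplus\mathbf v_\sigma$, where the shifts $\mathbf v_\sigma$ are chosen as follows.

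Call $\sigma$ a \emph{candidate} for $\mathbf y\in\{0,1\}^m$ if some $\mathbf c(a)\oplus\mathbf v_\sigma$ is within distance $p'm$ of $\mathbf y$. Draw the shifts independently and uniformly. For fixed $\mathbf y$, different $\sigma$ are candidates independently, and the expected number of candidates is at most $2^{kR-m(1-H(p'))}\le2^{-ck}$. Thus, there are $L$ or more candidates with probability at most $2^{-ckL}$. Fix an integer $L>1/c$, which does not depend on $J$. By the union bound, there are shifts for which every $\mathbf y$ has fewer than $L$ candidates.

For each pair of candidates, the relay selects one piece in which they differ. From the first to the last position of a selected piece, it replaces its non-zero symbols by zeros and its zeros by a non-zero symbol. It therefore hears the piece without any head symbols in between. The head symbols which it misses in this way are set to zero.

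Every length-$\ell_0$ subword of the relay's codeword contains a non-zero symbol, so a piece spans at most $\ell_0m_t$ channel uses. Hence, at most $d=L^2\ell_0m_t$ symbols per block are changed. We choose $J$ such that $d\le\min\{\gamma k',(p'-p)m/4\}$ for large $k$. Since $N$ is fixed, $\Delta_n=o(k)$.

Assume inductively that the relay's earlier estimates are correct. For large $k$, each selected piece then suffers at most $pm_t+\Delta_n\le p'm_t$ flips. Each head is wrong in at most $p(m+d)+\Delta_n+d\le p'm$ positions. Therefore, the true $\sigma$ is a candidate, and it is the only candidate which agrees with all decoded pieces. Given $\sigma$, the relay recovers $a$ by minimum distance decoding. Thus, the relay never errs, and the destination decodes as in Section~\ref{sec_ach}.
\end{IEEEproof}

\begin{remark}\label{rem_elias}
Against this adversary, message-determined schedules achieve at most $C_{\rm BSC}(\rho)$, for any $\rho\in(p,1/2)$ with $\rho(1-\rho)<p$. By the proof of Theorem~\ref{thm_D}, it suffices to show that a code of length $m=\Theta(n)$ which corrects all admissible patterns has at most $2^{m(1-H(\rho))+o(n)}$ words. We use the Elias--Bassalygo argument together with Ramsey's theorem.

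Cut the words into $t=\lfloor m/h\rfloor$ frames of length $h=\lfloor\Delta_n/2\rfloor$. A pattern with at most $ph$ flips in each frame and none outside is admissible. By averaging, in some translate of the code, a fraction at least $2^{-m(1-H(\rho))-o(n)}$ of the words have weight $\lfloor\rho h\rfloor$ in every frame and vanish outside the frames. Any two of these words are at distance greater than $2\lfloor ph\rfloor$ in some frame, since otherwise they could be confused. Color each pair with such a frame. Since $\rho(1-\rho)<p$, the Johnson bound excludes monochromatic cliques of some constant size $L_0$. The multicolor Ramsey bound then leaves at most $t^{tL_0}=2^{o(n)}$ such words.
\end{remark}

\subsection{Zero-Error Communication}

Let link 2 be noiseless with $B\ge2$ symbols, including the silence symbol. Then
\[
\max_{p_V(x_2)}K_2(X_2)=H(q)+(1-q)\log(B-1).
\]
Let link 1 be the $A$-gon channel, $A\ge4$, whose output is $x$ or $x+1$ modulo $A$. Its zero-error capacity is $\log\Theta_A$, where $\Theta_A$ is the Shannon capacity of the cycle of length $A$.

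\begin{corollary}\label{cor_gon}
The zero-error capacity of this two-hop HD relay channel is
\begin{equation}\label{eq_gon}
C=\min\Big\{\log\Theta_A,\ \max_{0\le q\le1}\min\big\{q\log(A/2),\ H(q)+(1-q)\log(B-1)\big\}\Big\}.
\end{equation}
The first term can be omitted if the second is at most $\log\lfloor A/2\rfloor$, and in particular if $B\le\lfloor A/2\rfloor$.
\end{corollary}
\begin{IEEEproof}
Link 1 is given by $y=x+s$ modulo $A$ with $s\in\{0,1\}$, and is symmetric. For a uniform input, $H(X|Y)\le1$ under every $Q\in\mathcal Q_1$, with equality for uniform states. Hence, $F_1^*=\log(A/2)$, and (\ref{eq_gon}) follows from (\ref{eq_exact}). The last statement holds because $\Theta_A\ge\lfloor A/2\rfloor$ and the second term is at most $\log B$.
\end{IEEEproof}

The loss caused by the HD constraint can even vanish when the two links have equal zero-error capacities. Let $D=2B^{B-1}$. Consider the link with inputs $(a,b)\in\mathbb Z_B\times\mathbb Z_D$ and states $s\in\mathbb Z_D\setminus\{0\}$, whose output consists of $a$ and the unordered pair $\{b,b+s\}$.

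\begin{corollary}\label{cor_pair}
With this link as link 1 and a noiseless $B$-ary link 2,
\begin{equation}
C=K_1^*=K_2^*=\log B,\qquad C_{\rm D}\le\tfrac12(1+\log B).
\end{equation}
\end{corollary}
\begin{IEEEproof}
Two input words can be confused if and only if their $a$-components agree, so $K_1^*=\log B$. The link is symmetric under translations. As in the previous proof, $F_1^*=\log(BD/2)=B\log B$. A uniform $X_2$ has $q=1/B$ and gives $C=\log B$ in (\ref{eq_exact}). Finally, the two terms in (\ref{eq_CD}) sum to at most $1+\log B$.
\end{IEEEproof}

\section{Numerical Examples}\label{sec_num}

\subsection{BSC Links}

Let link 2 be a BSC with the same crossover probability $p$ as link 1, as in the numerical example of \cite{zlatanov}. By Mrs.\ Gerber's lemma \cite{wyner}, $H(Y_2)$ is a convex function of $H(X_2)$. Bounding it by its chord gives $I(X_2;Y_2)\le H(q)(1-H(p))$. Since $\max_q\min\{q,H(q)\}\approx0.77291$, we obtain
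\[
C_{\rm BSC}(p)\le0.773\,(1-H(p)).
\]
The function $H(2p)-0.773H(p)$ is increasing on $(0,0.04]$, and its value at $0.04$ is less than $0.215<1-0.773$. Hence, $C_{\rm BSC}(p)\le1-H(2p)$ on this interval, and Theorem~\ref{thm_flip} gives
\begin{equation}
C_{\rm WC}(p)=C_{\rm BSC}(p)\qquad\text{for }0<p\le0.04 .
\end{equation}
For $p=0.04$, this value is about $0.579$ bits per channel use. In this example, the optimal $q$ lies in $(1/2,1)$, where $I(X_2;Y_2)$ is strictly decreasing in $q$. Degrading link 1 alone therefore strictly reduces the capacity. By Remark~\ref{rem_elias}, message-determined schedules cannot attain $C_{\rm WC}(p)$.

\subsection{Pentagon and Heptagon Links}

Table~\ref{tab} compares (\ref{eq_gon}) with $C_{\rm D}$. We use Lov\'asz's results $\Theta_5=\sqrt5$ and $\Theta_7\le3.3177$ \cite{lovasz}. For the heptagon, the second term of (\ref{eq_gon}) is below $\log3$ in both rows. Hence, $C$ is determined without knowledge of $\Theta_7$.

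\begin{table}[h]
\centering
\caption{Zero-error rates in bits per channel use, to three decimals.}\label{tab}
\begin{tabular}{cccc}
\toprule
$A$ & $B$ & Capacity $C$ & Message-determined schedules $C_{\rm D}$\\
\midrule
5 & 2 & 0.902 & 0.845\\
5 & 5 & 1.073 & 0.971\\
7 & 2 & 0.993 & $\le0.986$\\
7 & 7 & 1.386 & $\le1.344$\\
\bottomrule
\end{tabular}
\end{table}

For the link of Corollary~\ref{cor_pair} with $B=2$, we have $C=1$ and $C_{\rm D}\approx0.773$. As $B\to\infty$, the ratio $C/C_{\rm D}$ tends to two.

\section{Conclusion}\label{sec_con}

We have extended the capacity theorem for the two-hop HD relay channel from DMCs to finite arbitrarily varying links under the maximal error probability. For aligned first links, each listening slot is worth the feedback capacity $F_1^*$, up to an overall ceiling of $K_1^*$. Whenever this exceeds $C_{\rm D}$, the relay's schedule has to depend on the noise, although a vanishing fraction of noise-dependent listening times suffices. For first links which are not aligned, we have not determined the capacity in all cases. The remaining gap is at most one bit and is due only to the difference between $K_1(X_1|U)$ and $K_1(X_1)$.

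\appendix

\subsection{Proof of Lemma~\ref{lem_K}}\label{app_K}

(a) By the definition of $K(X|U)$, there are $\beta\in(0,1/6)$ and an inner code of length $\ell_0$ with $M_0$ codewords, error $\beta$, and type within $\delta/2$ of $\pi$, such that
\[
(1-6\beta)\log M_0-1>\ell_0R .
\]
Let $h=\lfloor\ell/\ell_0\rfloor$. A Hamming ball of radius $6\beta h$ in $\{1,\dots,M_0\}^h$ has at most $2^hM_0^{6\beta h}$ points. Greedy selection therefore gives an outer code with at least $2^{-h}M_0^{(1-6\beta)h}$ words at pairwise distance greater than $6\beta h$. We concatenate the two codes and pad with a fixed symbol. For large $\ell$, the result has the required size, type, and structure.

Suppose that at most $\beta h$ input symbols are changed. They affect at most $\beta h$ inner words. For any state sequence, the other inner words are decoded wrongly independently, each with probability at most $\beta$. By Hoeffding's inequality, more than $2\beta h$ of them are wrong with probability at most $e^{-2\beta^2h}$. Otherwise, there are at most $3\beta h$ errors in total, and the outer code corrects them. Since $h\ge\ell/(2\ell_0)$, we may take $\gamma=\beta^2/\ell_0$. The proof for $K(X)$ is the same.

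(b) For concavity, juxtapose codes from (a) of lengths $\lfloor\lambda\ell\rfloor$ and $\ell-\lfloor\lambda\ell\rfloor$, where $0<\lambda<1$. A single codeword is used for a part with $K=0$.

For upper semicontinuity, let $\pi_i\to\pi$, and suppose that $K\ge R$ at every $\pi_i$. For each $i$, choose a code with length at least $i$, error $1/i$, rate at least $R-1/i$, and type within $1/i$ of $\pi_i$. These codes show that $K\ge R$ at $\pi$.

(c) The inequality $K(X|U)\le K(X)$ is immediate. For the lower bound, take codes of lengths $\ell$ whose types $P_\ell$ tend to the PMF of $X$. By rounding, choose joint types $\pi_\ell\to\pi$ with $X$-marginal $P_\ell$. Draw $u^\ell$ uniformly from the type class of the $U$-marginal of $\pi_\ell$. Each codeword has joint type $\pi_\ell$ with $u^\ell$ with probability $2^{-\ell I(X;U)-o(\ell)}$. For some $u^\ell$, at least this fraction of the codewords has that joint type. These subcodes give $K(X|U)\ge K(X)-I(X;U)$.

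A code of type $P_\ell$ with error $\epsilon$ also has error $\epsilon$ on each DMC $Q\in\mathcal Q$. Fano's inequality gives $(1-\epsilon)\log M\le\ell I(P_\ell,Q)+1$, and hence $K(X)\le F(X)$. For a DMC, equality is the coding theorem for constant composition codes \cite{ck}.

\subsection{Proof of Lemma~\ref{lem_split}}\label{app_split}

We use a random tree code whose branches are permuted words of a good code. The tree structure makes the heads list-decodable. The good code allows any two messages to be separated on the branch where they first differ.

\emph{Parameters:} Let $\pi$ be the PMF of $(U,X_1)$. Choose $\theta$ with $R/q<\theta<F_1(X_1|X_2=0)$. By continuity, there is $\delta>0$ such that every PMF within $\delta$ of $\pi$ has the following properties:
\begin{itemize}
\item its probability $q'$ of $U=r$ satisfies $|q'-q|\le\eta/2$ and $q'\theta\ge R+\delta$;
\item its conditional PMF given $U=r$ has $F_1>\theta+\delta$.
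\end{itemize}
Lemma~\ref{lem_K}(a) gives an inner code of length $\ell$ with $A=\lceil2^{\ell R}\rceil$ codewords, error $e^{-\gamma\ell}$, and type within $\delta$ of $\pi$. We split codeword $a$ into $\mathbf c_r(a)$ and $\mathbf c_t(a)$, according to whether $u_i=r$ or $u_i=t$. All words $\mathbf c_r(a)$ have the same length $m=q'\ell$ and the same type.

We say that an input word and an output word of length $h$ \emph{match} if the mutual information of their joint type is at least $\theta$. There are constants $c_1,c_2,c_3>0$ with the following properties.
\begin{itemize}
\item[(M1)] If the type of $\mathbf x$ has $F_1>\theta+\delta$, then for every state sequence, $\mathbf x$ fails to match its output with probability at most $c_1e^{-c_2h}$.
\item[(M2)] If $\mathbf x$ is uniform on a type class, then it matches a fixed $\mathbf y$ with probability at most $(h+1)^{c_3}2^{-h\theta}$.
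\end{itemize}
For (M1), note that the expected joint type is the type of $\mathbf x$ followed by some $Q\in\mathcal Q_1$. Its mutual information thus exceeds $\theta+\delta$, and the claim follows from Hoeffding's inequality and the uniform continuity of mutual information. For (M2), note that a joint type with mutual information $I$ occurs with probability at most $(h+1)^{|\mathcal X_1|}2^{-hI}$.

\emph{Construction:} A message is a sequence $w=(a_1,\dots,a_\ell)\in\{1,\dots,A\}^\ell$, so there are $A^\ell\ge2^{kR}$ messages. For each prefix $a^{j-1}$ with $1\le j\le\ell$, draw an independent uniform permutation $\sigma_{a^{j-1}}$ of $m$ coordinates.

Let $m'=\lfloor\eta k/2\rfloor$, and fix a type of length $m'$ with $F_1>\theta+\delta$, which exists for large $\ell$. For each message, draw an independent check word $\mathbf z(w)$ uniformly from this type class. The codeword of $w$ is
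\begin{align}
\text{head:}&\quad\big(\sigma_{a^0}\mathbf c_r(a_1),\ \sigma_{a^1}\mathbf c_r(a_2),\ \dots,\ \sigma_{a^{\ell-1}}\mathbf c_r(a_\ell),\ \mathbf z(w)\big),\\
\text{tail:}&\quad\big(\mathbf c_t(a_1),\ \mathbf c_t(a_2),\ \dots,\ \mathbf c_t(a_\ell)\big).
\end{align}
The lengths are $q'k+m'\le(q+\eta)k$ and $(1-q')k\le(1-q+\eta)k$. This proves (i).

\emph{List size:} Let $\mathbf y=(\mathbf y_1,\dots,\mathbf y_{\ell+1})$ be a word of the form of a head output. Let $\mathcal L(\mathbf y)$ be the set of messages for which each of the $\ell+1$ head segments matches the corresponding segment of $\mathbf y$. We show that the code can be chosen such that all these lists have bounded size.

Fix $\mathbf y$. Let $Z_j$ be the number of prefixes $a^j$ whose first $j$ segments all match, with $Z_0=1$. For a prefix $a^{j-1}$, let $\xi$ be the number of symbols $a_j$ for which segment $j$ matches. Then $\xi$ depends only on $\sigma_{a^{j-1}}$, and $0\le\xi\le A$. By (M2), for large $\ell$,
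\[
E[\xi]\le A(m+1)^{c_3}2^{-m\theta}\le2(\ell+1)^{c_3}2^{-\ell\delta}\le\tfrac12 .
\]
Since $e^x\le1+2x$ on $[0,1]$, we obtain $E[e^{\xi/A}]\le1+1/A\le e^{1/A}$. The variables $\xi$ of different prefixes of length $j-1$ are independent of each other and of the permutations of shorter prefixes. Therefore,
\[
E[e^{Z_j/A}]\le E[e^{Z_{j-1}/A}]\le\dots\le e^{1/A}\le e,
\]
and Markov's inequality gives $\Pr\{Z_\ell>Ak^2\}\le e^{1-k^2}$.

The check words are independent of each other and of the permutations. By (M2) and a union bound over sets of $L$ messages,
\begin{align}
\Pr\{|\mathcal L(\mathbf y)|\ge L\}
&\le e^{1-k^2}+\Big(Ak^2(m'+1)^{c_3}2^{-m'\theta}\Big)^L\nonumber\\
&\le e^{1-k^2}+2^{-L\eta\theta k/4}\label{eq_list}
\end{align}
for large $\ell$, where we used $\log A=O(\sqrt k)$. There are at most $|\mathcal Y_1|^{2k}$ words $\mathbf y$. Fix an integer $L>8\log|\mathcal Y_1|/(\eta\theta)$. The sum of (\ref{eq_list}) over all $\mathbf y$ then tends to zero. Hence, we can fix the permutations and check words such that $|\mathcal L(\mathbf y)|<L$ for every $\mathbf y$.

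\emph{Decoding:} For each pair of distinct messages in $\mathcal L(\mathbf y)$, the decoder selects the first index $j$ at which they differ. It observes the output $\tilde{\mathbf y}_j$ of tail segment $j$ for every selected $j$. This involves at most $L^2\ell$ positions, which proves (ii).

We say that a message $(a_1,\dots,a_\ell)$ \emph{passes at $j$} if the inner decoder, applied to $(\sigma_{a^{j-1}}^{-1}\mathbf y_j,\tilde{\mathbf y}_j)$, returns $a_j$. The decoder outputs a message in $\mathcal L(\mathbf y)$ which passes at all selected indices, or a fixed message if there is none.

At most one message of the list can pass at all selected indices. Indeed, at the first index $j$ where two messages differ, they have the same prefix $a^{j-1}$. The inner decoder thus receives the same input for both, and it cannot return two different values of $a_j$.

Consequently, decoding is correct whenever the transmitted message lies in $\mathcal L(\mathbf y)$ and passes at \emph{every} $j\in\{1,\dots,\ell\}$, whether selected or not. Undoing a permutation only rearranges the states, so the transmitted message fails at a given $j$ with probability at most $e^{-\gamma\ell}$. Together with (M1), this bounds the error probability, for every message and every state sequence, by
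\[
\ell c_1e^{-c_2m}+c_1e^{-c_2m'}+\ell e^{-\gamma\ell}.
\]
Since $m\ge\ell R/\theta$, this bound tends to zero, which proves (iii).

\begin{thebibliography}{99}

\bibitem{kramer} G. Kramer, ``Models and theory for relay channels with receive constraints,'' in \emph{Proc. 42nd Allerton Conf.}, 2004.

\bibitem{cover} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, pp.~572--584, 1979.

\bibitem{zlatanov} N. Zlatanov, V. Jamali, D. W. K. Ng, and R. Schober, ``On the capacity of the two-hop half-duplex relay channel,'' arXiv:1411.5299.

\bibitem{fong} S. L. Fong and V. Y. F. Tan, ``Strong converse theorems for multimessage networks with tight cut-set bound,'' arXiv:1606.04678.

\bibitem{lutz} T. Lutz, C. Hausl, and R. K\"otter, ``Bits through deterministic relay cascades with half-duplex constraint,'' arXiv:0906.1599.

\bibitem{pereg} U. Pereg and Y. Steinberg, ``The arbitrarily varying relay channel,'' arXiv:1801.01859.

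\bibitem{ahlswede70} R. Ahlswede, ``A note on the existence of the weak capacity for channels with arbitrarily varying channel probability functions and its relation to Shannon's zero error capacity,'' \emph{Ann. Math. Statist.}, vol.~41, pp.~1027--1033, 1970.

\bibitem{elias} P. Elias, ``Zero error capacity under list decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, pp.~1070--1074, 1988.

\bibitem{ahlswede93} R. Ahlswede, ``The maximal error capacity of arbitrarily varying channels for constant list sizes,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~1416--1417, 1993.

\bibitem{shannon} C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, pp.~8--19, 1956.

\bibitem{ahlswede73} R. Ahlswede, ``Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~25, pp.~239--252, 1973.

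\bibitem{gupta} M. Gupta, V. Guruswami, and R. Y. Zhang, ``Binary error-correcting codes with minimal noiseless feedback,'' in \emph{Proc. ACM STOC}, 2023.

\bibitem{ruzomberka} E. Ruzomberka, Y. Jang, D. J. Love, and H. V. Poor, ``Adversarial channels with $O(1)$-bit partial feedback,'' arXiv:2305.14541.

\bibitem{orlitsky} A. Orlitsky, ``Worst-case interactive communication I: Two messages are almost optimal,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, pp.~1111--1126, 1990.

\bibitem{azarian} K. Azarian, H. El Gamal, and P. Schniter, ``On the achievable diversity-multiplexing tradeoff in half-duplex cooperative channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~4152--4172, 2005.

\bibitem{ck} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.

\bibitem{ck81} I. Csisz\'ar and J. K\"orner, ``On the capacity of the arbitrarily varying channel for maximum probability of error,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~57, pp.~87--101, 1981.

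\bibitem{sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, pp.~171--176, 1958.

\bibitem{dey} B. K. Dey, S. Jaggi, M. Langberg, A. D. Sarwate, and Y. Zhang, ``Sliding window adversarial channels,'' arXiv:2504.19773.

\bibitem{wyner} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, pp.~769--772, 1973.

\bibitem{lovasz} L. Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, pp.~1--7, 1979.

\end{thebibliography}
\end{document}
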